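\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cn{\mathcal{CN}}

\begin{document}
\title{The cost of interference in the many-user fading MAC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quasi-static Rayleigh fading MAC with blocklength $n$, $\mu n$ users, $k$ bits per user and per-user error $\epsilon$. Numerical bounds suggest that below a critical density a user needs little more energy than it would need alone. We prove that no code makes this interference cancellation perfect, in either of two large-payload limits.

First, let the receiver have no channel state information, fix $0<\mu<1$, and let $k\to\infty$ and $\epsilon\to0$ with $\log_2(1/\epsilon)/(k+\log_2(1/\epsilon))\to\mu_c$. The ratio of the minimum energy-per-bit to the single-user value tends to exactly $1/(1-\mu)$ if $\mu<\mu_c$, and to infinity if $\mu>\mu_c$. Below $\mu_c$, spatially coupled codes with scalar AMP and a section-wise final decision attain this limit.

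Second, fix $\epsilon$ and the spectral efficiency $S>0$ (in nats), and let $k\to\infty$. A strictly positive penalty remains even if the receiver knows the fading. For $\epsilon\to0$ and $S$ up to about $\ln(1/\epsilon)$, the relative penalty lies between $(3/8-o(1))S\epsilon$ and $(1/2+o(1))S\epsilon$. We do not close this last gap.
\end{abstract}

\section{Introduction}
In the many-user multiple access channel (MAC) of \cite{P17}, the number of users is proportional to the blocklength, each user has a fixed payload, and reliability is measured by the per-user probability of error (PUPE). The quantity of interest is the least energy-per-bit needed at a given user density. The bounds in \cite{P17,ZPT} show that on the AWGN channel this energy hardly changes until the density reaches a critical value. This vertical part of the tradeoff curve is known as almost perfect multi-user interference (MUI) cancellation. Kowshik and Polyanskiy \cite{KP} asked for an architecture that keeps the single-user energy at a positive density, and they found the same behaviour under quasi-static Rayleigh fading (QSF).

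Later progress has mostly concerned achievability. Hsieh, Rush and Venkataramanan \cite{HRV} used spatial coupling and approximate message passing (AMP). Kowshik \cite{K22} made this approach computable at large payloads by using a scalar denoiser, and extended it to the QSF MAC without channel state information (CSI). Outer codes and random user activity are treated in \cite{LHV,LPV}.

Much less is known about converses. Two of the converses in \cite{KP} apply to all codes: a single-user bound, and a Fano bound in which the receiver is given the fading. Neither sees any interference on the vertical part. The remaining converse there is restricted to i.i.d.\ codebooks. At densities up to $2^{-k}$, orthogonal access does remove all interference. To our knowledge it has been open whether some structured code could do so under fading at useful densities.

\paragraph*{Main contribution}
We answer this question negatively for large payloads, with converses that hold for all codebooks and decoders.
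\begin{enumerate}
\item Without CSI, at a fixed density $\mu<1$ and as $k\to\infty$, $\epsilon\to0$, we find both the position and the end point of the vertical part. On it, interference costs exactly a factor $1/(1-\mu)$ in energy (Theorem~\ref{thm:density}). The scheme of \cite{K22} attains this after a change to its last step.
\item At fixed spectral efficiency and error, as $k\to\infty$, the density vanishes and so does this cost. A second cost remains, caused by users who are too faded to be decoded. It is positive even with receiver CSI. For small $\epsilon$ and spectral efficiency up to about $\ln(1/\epsilon)$, we determine it within a factor $4/3+o(1)$ (Theorem~\ref{thm:se}).
\end{enumerate}
Both effects are familiar for random codes. The factor $1-\mu$ is the efficiency of the decorrelator under random spreading \cite{VS,TH}, and treating faded users as noise is the strategy of Bettesh and Shamai \cite{BS}. What is new is that no code avoids them.

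Section~\ref{sec:model} gives the model and Section~\ref{sec:amp} the coding scheme. The theorems are proved in Section~\ref{sec:main} and evaluated in Section~\ref{sec:num}.

\paragraph*{Notation}
We write $[M]=\{1,\dots,M\}$ and $y_+=\max(y,0)$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $A^*$ is the conjugate transpose. Circularly symmetric Gaussian laws are written $\cn$. Information is measured in nats. We ignore the rounding of $\mu n$.

\section{System model}\label{sec:model}
There are $K$ users with independent messages $W_u$, uniform on $[M]$, where $M=2^k$. User $u$ sends $X_u=f_u(W_u)\in\mathbb C^n$, subject to $\|X_u\|^2\le E=k\cE$. The receiver observes
\begin{equation}\label{eq:model}
Y=\sum_{u=1}^K H_uX_u+Z,
\end{equation}
where $Z\sim\cn(0,I_n)$ and the $H_u\sim\cn(0,1)$ are independent of each other and of the messages. It outputs estimates $\hat W_u$. The PUPE is $P_e=\frac1K\sum_u\Pb[\hat W_u\ne W_u]$.

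\begin{define}
$\cE^*(\mu,k,\epsilon)$ is the limit superior, as $n\to\infty$, of the infimum of all $\cE$ for which a code with $K=\mu n$ users has $P_e\le\epsilon$. The quantity $\cE^*_{\rm CSIR}\le\cE^*$ is defined in the same way for a receiver that also knows $H_1,\dots,H_K$.
\end{define}

Throughout we use
\[
\kappa=\ln M,\quad \gamma=\frac{\kappa}{E}=\frac{\ln2}{\cE},\quad S=\mu\kappa,\quad g_\epsilon=\ln\frac1{1-\epsilon}.
\]
Thus $S$ is the spectral efficiency in nats. A lone user with unlimited bandwidth and a large payload is decodable when $|H|^2>\gamma$, and not when $|H|^2<\gamma$. The single-user energy-per-bit is therefore
\[
\cE_1(\epsilon)=(\ln 2)/g_\epsilon .
\]
Perfect MUI cancellation would mean $\cE^*/\cE_1\to1$.

\section{Scalar AMP with a section-wise decision}\label{sec:amp}
Write \eqref{eq:model} as $Y=AU+Z$, where the $KM$ columns of $A$ are the codewords. The vector $U$ has one section of length $M$ per user. Section $u$ equals $H_u$ at position $W_u$ and is zero elsewhere.

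Let $B$ be $\cn(0,1)$ with probability $1/M$ and zero otherwise. Let $V_\tau=B+\sqrt\tau Z_0$, with $Z_0\sim\cn(0,1)$ independent of $B$. Define
\begin{equation}\label{eq:pot}
\cF(\tau)=\mu M\,I(B;V_\tau)+\ln\tau+\frac1{\tau E},
\end{equation}
and let $\tau^*$ be the largest global minimizer of $\cF$ on $\tau>1/E$. We use the following result from \cite[Lemma IV.1 and the proof of Theorem IV.2]{K22}, which rests on \cite{HRV,JM}.

\begin{theorem}[\cite{K22}]\label{thm:cited}
Fix $\mu,E,M$ and $\tau>\tau^*$. There are spatially coupled matrices $A$ and a scalar AMP estimate $\hat U=\hat U(A,Y)$ with the following properties.
\begin{enumerate}
\item The entries of $A$ are independent centered complex Gaussians of variance $O(1/n)$. Each column has expected squared norm $E$.
\item The sections are grouped into a fixed number of equal blocks. Columns within a block are i.i.d., and permuting them permutes the entries of $\hat U$ in the same way.
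\item As $n\to\infty$, the empirical law of $(U_i,\hat U_i)$ in block $c$ converges almost surely to the law of $(B,V_{\tau_c})$, where $0<\tau_c\le\tau$.
\end{enumerate}
\end{theorem}

The decoder in \cite{K22} compares each $|\hat U_i|$ with a threshold. We instead choose the largest $|\hat U_i|$ in each section. Section-wise decisions are used on the AWGN channel in \cite{HRV,LPV}. Here they need no new state evolution.

\begin{lemma}\label{lem:ach}
If $(1+\kappa)\tau^*<g_\epsilon$, then $\cE^*(\mu,k,\epsilon)\le E/k$.
\end{lemma}
\begin{proof}
Apply Theorem~\ref{thm:cited} with $\tau>\tau^*$ such that $(1+\kappa)\tau<g_\epsilon$. Condition on $U$. Permuting the unused columns of a block changes neither $Y$ nor the law of $A$. So a user's error probability is unchanged if its $M-1$ false entries of $\hat U$ are replaced by a uniform sample, without replacement, from all false entries of its block.

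By property 3, the empirical laws of the false and the true entries converge to $\cn(0,\tau_c)$ and $\cn(0,1+\tau_c)$. Let $G_0,\dots,G_{M-1}$ be i.i.d.\ unit exponentials and let $G'=\max_{j\ge1}G_j$. The PUPE of block $c$ tends to
\[
\Pb[(1+\tau_c)G_0\le\tau_cG']\le\E[1-e^{-\tau G'}]\le1-e^{-\tau(1+\kappa)}<\epsilon .
\]
We used Jensen's inequality and $\E G'=\sum_{j<M}1/j\le1+\kappa$. For any $\cE>E/k$, all columns have squared norm at most $k\cE$ with probability tending to one. Hence some realization of $A$ is a valid code.
\end{proof}

The next lemma makes the potential explicit.

\begin{lemma}\label{lem:pot}
Let $\lambda=\ln\bigl((M-1)(1+1/\tau)\bigr)$. Up to an additive constant that does not depend on $\tau$,
\begin{equation}\label{eq:pot2}
\cF(\tau)=\mu\frac{1-e^{-\tau\lambda}}{\tau}+\ln\tau+\frac1{\tau E}-\mu\,\zeta(\tau),
\end{equation}
where $0\le\zeta(\tau)\le\min\{2,\tau(2\lambda+3)\}$.
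\end{lemma}
\begin{proof}
Let $P_0=\cn(0,\tau)$, $P_1=\cn(0,1+\tau)$ and $z=(dP_1/dP_0)/(M-1)$. The law $P_V$ of $V_\tau$ satisfies $MP_V=(M-1)(1+z)P_0=(1+1/z)P_1$. Also $I(B;V_\tau)=1/(M\tau)-D(P_V\|P_0)$. Hence
\[
MI(B;V_\tau)=\tfrac1\tau+M\ln\tfrac{M}{M-1}-\E_{P_1}\bigl[(1+\tfrac1z)\ln(1+z)\bigr].
\]
Under $P_1$ we have $\ln z=G/\tau-\lambda$ with $G$ a unit exponential, so $\E(\ln z)_+=e^{-\tau\lambda}/\tau$. Put $\zeta=\E\varphi(\ln z)$, where $\varphi(y)=(1+e^{-y})\ln(1+e^y)-y_+$. Then $0\le\varphi\le2$, and $\varphi(y)\le(y+2)e^{-y}$ for $y\ge0$. The density of $\ln z$ is at most $\tau$ and is supported on $[-\lambda,\infty)$. The bounds on $\zeta$ follow.
\end{proof}
From now on $\cF$ denotes the right side of \eqref{eq:pot2}.

\section{Main results}\label{sec:main}
We begin with a single-user bound of the meta-converse type \cite{PPV}. Let message $w\in[M]$ produce the output law $P_w$. Let $Q_w$ be probability laws that take at most $L$ distinct values as $w$ varies. For every decoder and every $\xi>0$,
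\begin{equation}\label{eq:meta}
\Pb\Bigl[\hat W=W,\ \ln\frac{dP_W}{dQ_W}(Y)\le\kappa-\xi\Bigr]\le Le^{-\xi}.
\end{equation}
Indeed, the left side is at most $e^{-\xi}\sum_wQ_w[\hat W=w]$, and this sum is at most $L$.

The following consequence says that energy placed in one known direction, such as a pilot, does not help to carry the message.

\begin{lemma}\label{lem:su}
Let $Y=s(W)+Z$, with $W$ uniform on $[M]$ and $Z\sim\cn(0,I_n)$ independent of $W$. Let $v(w)$ be unit vectors taking at most $L$ values, and let $s^\perp(w)$ be the component of $s(w)$ orthogonal to $v(w)$. For $P>0$, $0<\beta<1$ and every decoder,
\[
\Pb\bigl[\hat W=W,\ \|s\|^2\le P\kappa,\ \|s^\perp\|^2\le(1-\beta)\kappa\bigr]\le\theta,
\]
where
\[
\theta=Le^{-\beta\kappa/2}+\frac{2\bigl(\sqrt{2\kappa}+1+\ln(1+P\kappa)\bigr)}{\beta\kappa}.
\]
For fixed $L,P,\beta$ we have $\theta\to0$ as $k\to\infty$.
\end{lemma}
\begin{proof}
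Take $Q_w=\cn(0,I+P\kappa\,v(w)v(w)^*)$. The log-likelihood ratio in \eqref{eq:meta} is at most
\[
\|s^\perp\|^2+|2\,\mathrm{Re}(Z^*s^\perp)|+\frac{|v^*Y|^2}{1+P\kappa}+\ln(1+P\kappa).
\]
For a message satisfying the two norm conditions, the last three terms have total mean at most $\sqrt{2\kappa}+1+\ln(1+P\kappa)$. Apply Markov's inequality to their sum at level $\beta\kappa/2$, and apply \eqref{eq:meta} with $\xi=\beta\kappa/2$.
\end{proof}

\subsection{Fixed user density}

\begin{theorem}\label{thm:density}
Consider the QSF MAC without CSI. Fix $0<\mu<1$, and let $k\to\infty$ and $\epsilon\to0$ in such a way that
\[
\frac{\log_2(1/\epsilon)}{k+\log_2(1/\epsilon)}\to\mu_c\in[0,1].
\]
\begin{enumerate}
\item[(a)] In all cases, $\liminf\cE^*/\cE_1\ge1/(1-\mu)$.
\item[(b)] If $\mu<\mu_c$, then
\[
\cE^*(\mu,k,\epsilon)=(1+o(1))\,\frac{\ln2}{(1-\mu)\,\epsilon}.
\]
\item[(c)] If $\mu>\mu_c$, then $\cE^*/\cE_1$ grows at least exponentially in $k$.
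\end{enumerate}
\end{theorem}

The idea behind (a) is that decoding an interferer does not reveal its fading coefficient, so the direction of its codeword stays noisy. For isotropic codebooks this removes a fraction $\mu$ of each user's energy. A general code may use pilots, slots, unequal powers or correlated codebooks, and the next lemma covers all of these. Its starting point is the leave-one-out identity used for random spreading in \cite{TH}, and for distribution-free bounds with i.i.d.\ samples in \cite{Mou}. We add a weighting by a function of the mean resolvent, which removes the need for isotropy or identical distributions.

\begin{lemma}\label{lem:matrix}
Let $0<\mu,\beta<1$, $K=\mu n$ and $P=1/(\beta(1-\mu))$. Let $x_1,\dots,x_K$ be independent random vectors in $\mathbb C^n$ with $\|x_u\|^2\le P$. Put
\[
\delta=\frac1{KP}\sum_u\|\Cov x_u\|,\qquad R_u=\Bigl(I+\sum_{j\ne u}x_jx_j^*\Bigr)^{-1},
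\]
and $a_u=R_u^{1/2}x_u$. There are unit vectors $v_u$, each a function of $(x_j)_{j\neq u}$, such that $b_u=\|a_u\|^2-|v_u^*a_u|^2$ satisfies
\begin{equation}\label{eq:matrix}
\frac PK\sum_u\E\frac1{1+b_u}\ \ge\ \frac{(1-\beta)^2}{1-\mu+\beta+3\delta}.
\end{equation}
\end{lemma}
\begin{proof}
Let $R=(I+\sum_jx_jx_j^*)^{-1}$, $\bar R=\E R$, $\rho=\frac1n\tr\bar R$ and $e_u=\|a_u\|^2$. We have $I-R=\sum_uRx_ux_u^*$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:sm}
R=R_u-\frac{R_ux_ux_u^*R_u}{1+e_u},\qquad Rx_u=\frac{R_ux_u}{1+e_u}.
\end{equation}
Taking traces gives
\begin{equation}\label{eq:trace}
1-\rho=\mu(1-\omega_0),\qquad\omega_0=\frac1K\sum_u\E\frac1{1+e_u}.
\end{equation}

Let $q(r)=\frac12(3-r/\rho)_+$ and $Q=q(\bar R)$. For $r\ge0$ we have $q(r)\le3/2$ and $rq(r)^2\le\rho$. Thus $\|Q\|\le3/2$ and $Q\bar RQ\preceq\rho I$. The function $(1-r)q(r)$ is convex on $[0,1]$, since it is a product of nonnegative, nonincreasing convex functions. Also $q(\rho)=1$. Jensen's inequality over the eigenvalues of $\bar R$ therefore gives
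\begin{equation}\label{eq:jensen}
n(1-\rho)\le\tr Q(I-\bar R)=\sum_u\E[x_u^*QRx_u].
\end{equation}

Fix $u$. Write $Qx_u=y+z$, where $y=Q\,\E x_u$ is deterministic and $z$ is centered and independent of $R_u$. Let $v_u$ be the unit vector along $R_u^{1/2}y$, or any fixed unit vector if $y=0$. Then $|y^*R_ux_u|^2=(e_u-b_u)\,y^*R_uy$. So \eqref{eq:sm} gives $y^*Ry=\frac{1+b_u}{1+e_u}\,y^*R_uy$, and
\begin{align*}
|y^*Rx_u|^2&=y^*Ry\,\Bigl(\frac1{1+b_u}-\frac1{1+e_u}\Bigr),\\
|z^*Rx_u|^2&\le z^*R_uz\,\frac{e_u}{(1+e_u)^2}\le z^*R_uz\,\frac1{1+e_u}.
\end{align*}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:point}
|x_u^*QRx_u|^2\le\frac{y^*Ry+z^*R_uz}{1+b_u}.
\end{equation}
By \eqref{eq:sm}, the matrix $D_u=\E R_u-\bar R$ is positive semidefinite with trace at most one. The numerator in \eqref{eq:point} therefore has mean
\[
\E[x_u^*Q\bar RQx_u]+\E[z^*D_uz]\le\rho P+\tfrac94\|\Cov x_u\|.
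\]

Let $\omega=\frac1K\sum_u\E(1+b_u)^{-1}$, so that $\omega\ge\omega_0$. Combining \eqref{eq:trace}--\eqref{eq:point} and using Cauchy--Schwarz again,
\[
(1-\omega_0)^2\le P\omega\,(\rho+3\delta).
\]
If $\omega\le\beta$, then $1-\omega_0\ge1-\beta$ and $\rho\le1-\mu+\beta$, which gives \eqref{eq:matrix}. If $\omega>\beta$, then $P\omega>1/(1-\mu)$ and \eqref{eq:matrix} again holds.
\end{proof}

To make $\delta$ small we condition on a bounded number of bits of each message. This is a standard energy-increment argument. Related decompositions appear in \cite{Eld}.

\begin{lemma}\label{lem:part}
For each $\beta>0$ there is an integer $L(\beta)$ with the following property. Every finitely supported random vector $x$ with $\|x\|^2\le P$, in any dimension, has a function $T=T(x)$ with at most $L(\beta)$ values such that $\E\|\Cov(x\mid T)\|\le\beta P$.
\end{lemma}
\begin{proof}
Divide the complex disc of radius $\sqrt P$ into $N$ sets of squared diameter at most $\beta P/2$, where $N$ depends only on $\beta$. Start with $T$ constant.

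If the conclusion fails, choose in each cell of $T$ a top unit eigenvector $v$ of the conditional covariance. Split that cell according to which set contains $v^*x$. The conditional variance along $v$ falls to at most $\beta P/2$. The total conditional variance orthogonal to $v$ does not increase on average. So $\E\tr\Cov(x\mid T)$ falls by at least $\beta P/2$. It is initially at most $P$, so there are at most $2/\beta$ refinements, each multiplying the number of cells by at most $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
(a) Fix $\beta\in(0,1)$ and $P=1/(\beta(1-\mu))$. Take any code with $E\ge P$, and put $x_u=\sqrt{P/E}\,X_u$. Let $T_u$ be the label that Lemma~\ref{lem:part} assigns to $x_u$.

Given all the labels, the $x_u$ are still independent. Apply Lemma~\ref{lem:matrix} conditionally. The right side of \eqref{eq:matrix} is convex and decreasing in $\delta$, and $\E\delta\le\beta$. Averaging over the labels gives
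\begin{equation}\label{eq:avg}
\frac PK\sum_u\E\frac1{1+b_u}\ge\frac{(1-\beta)^2}{1-\mu+4\beta}.
\end{equation}
Each $b_u$ is a function of the messages. Each $v_u$ is a function of $T_u$ and $(W_j)_{j\ne u}$.

Fix $u$. For $j\neq u$ write $H_j=H_j'+\sqrt{P/E}\,H_j''$, where $H_j'\sim\cn(0,1-P/E)$ and $H_j''\sim\cn(0,1)$ are independent. Condition on $H_u$ and on $(W_j,H_j')_{j\ne u}$. Then observing $Y$ is equivalent to observing
\begin{equation}\label{eq:white}
R_u^{1/2}\Bigl(Y-\sum_{j\ne u}H_j'X_j\Bigr)=\sqrt{E/P}\,H_ua_u+Z',
\end{equation}
where $Z'\sim\cn(0,I_n)$ is independent of $W_u$. This is the channel of Lemma~\ref{lem:su}, with $s=\sqrt{E/P}\,H_ua_u$, $v=v_u$ and $L=L(\beta)$.

Consider the event
\[
\mathcal A_u=\Bigl\{|H_u|^2\le\frac{(1-\beta)\gamma P}{1+b_u}\Bigr\}.
\]
On $\mathcal A_u$ we have $\|s\|^2\le P\kappa$ and $\|s^\perp\|^2\le(1-\beta)\kappa$. Moreover $\mathcal A_u$ requires $|H_u|^2\le\gamma P$, which has probability at most $\gamma P$. Lemma~\ref{lem:su} thus gives $\Pb[\hat W_u=W_u,\mathcal A_u]\le\gamma P\theta$. Since $1-e^{-y}\ge ye^{-y}$,
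\[
\Pb[\mathcal A_u]\ge e^{-\gamma P}(1-\beta)\gamma P\,\E\frac1{1+b_u}.
\]
Together with \eqref{eq:avg}, this shows that at every blocklength
\begin{equation}\label{eq:conv1}
\frac{P_e}{\gamma}\ge e^{-\gamma P}\frac{(1-\beta)^3}{1-\mu+4\beta}-P\theta .
\end{equation}

Let $0<c<1/(1-\mu)$, and choose $\beta$ so that $(1-\beta)^3/(1-\mu+4\beta)>c$. Put $\gamma=\epsilon/c$. Then $\gamma\to0$, $E\to\infty$ and $\theta\to0$, so \eqref{eq:conv1} eventually forces $P_e>\epsilon$. Hence $\cE^*\ge c(\ln2)/\epsilon$ eventually. Since $g_\epsilon/\epsilon\to1$, this proves (a).

(b) Fix $\beta>0$. Put $\tau_0=\epsilon/((1+\beta)\kappa)$ and $E=1/((1-\mu)\tau_0)$, so that $\tau_0>1/E$. Since $\mu<\mu_c$, there is a $c>0$ such that eventually
\[
F_0:=\mu\kappa+(1-\mu)(1+\ln\tau_0)\le-c\kappa .
\]
In particular $\tau_0\le\kappa^{-3}$ eventually.

Uniformly over $\tau\le\kappa^{-3}$, we have $\lambda=\kappa-\ln\tau+o(1)$ and $\tau\lambda^2\to0$. On this range Lemma~\ref{lem:pot} gives
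\[
\cF(\tau)=F_0+(1-\mu)\Bigl(\ln\frac\tau{\tau_0}+\frac{\tau_0}\tau-1\Bigr)+o(1).
\]
For $\tau>\kappa^{-3}$ it gives $\cF(\tau)\ge-3\ln\kappa-2$, which eventually exceeds $\cF(\tau_0)$. Therefore $\tau^*/\tau_0\to1$, and $(1+\kappa)\tau^*<\epsilon\le g_\epsilon$ eventually. Lemma~\ref{lem:ach} gives $\cE^*\le(1+\beta)\ln2/((1-\mu)\epsilon)$. Since $\beta$ is arbitrary, this and (a) prove (b).

(c) Fix $0<\beta<\mu-\mu_c$. Take any code with $P_e\le\epsilon$, and put
\[
d_u=X_u^*\Bigl(I+\sum_{j\ne u}X_jX_j^*\Bigr)^{-1}X_u .
\]
Condition on $H_u$ and on the other messages, and whiten the interference. As in \eqref{eq:white}, this gives a single-user channel, now with $\|s\|^2=|H_u|^2d_u$. If $|H_u|^2\le\epsilon/\beta$ and $d_u\le\beta/\epsilon$, then $\|s\|^2\le1$. For large $k$, Lemma~\ref{lem:su} with $L=P=1$ therefore gives
\[
\epsilon\ge(1-e^{-\epsilon/\beta})\Bigl(\frac1K\sum_u\Pb[d_u\le\beta/\epsilon]-\theta\Bigr).
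\]
So the average of $\Pb[d_u\le\beta/\epsilon]$ is at most $\beta+o(1)$.

Let $\Sigma=I+\sum_uX_uX_u^*$. Adding the users one at a time shows that $\det\Sigma\ge\prod_u(1+d_u)$. Hence
\[
\E\ln\det\Sigma\ge K(1-\beta-o(1))\ln(1/\epsilon).
\]
Given the messages, $Y\sim\cn(0,\Sigma)$. By Fano's inequality and the independence of the messages,
\begin{align*}
K\bigl((1-\epsilon)\kappa-\ln2\bigr)&\le I(W_1,\dots,W_K;Y)\\
&\le n\ln(1+\mu E)-\E\ln\det\Sigma .
\end{align*}
It follows that
\[
\ln\bigl(\epsilon(1+\mu E)\bigr)\ge(\mu-\mu_c-\beta-o(1))\bigl(\kappa+\ln(1/\epsilon)\bigr),
\]
which proves (c).
\end{proof}

\begin{remark}
The threshold decoder of \cite{K22} has the error bound $1-e^{-\tau^*\lambda}/(1+\tau^*)$. In the setting of (b) this is about $\tau^*(\kappa+\ln(1/\epsilon))$, whereas Lemma~\ref{lem:ach} gives about $\tau^*\kappa$. This is why we changed the final decision.
\end{remark}

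\subsection{Fixed spectral efficiency}
Now let $k\to\infty$ with $S=\mu\kappa$ fixed. The factor $1/(1-\mu)$ tends to one, so perfect cancellation might seem possible in this limit. Define
\[
\Delta(t)=1-\frac{\ln(1+t)}{2t}-\frac1{2(1+t)},\quad \alpha(g)=1-(1+g)e^{-g}.
\]
Note that $\Delta(t)>0$ for $t>0$, and $\Delta(t)=\frac34t+O(t^2)$ as $t\to0$.

\begin{theorem}\label{thm:se}
Fix $S>0$ and $\epsilon\in(0,1)$, and put $\mu=S/\kappa$. Let $\underline{\cE}=\liminf_{k\to\infty}\cE^*_{\rm CSIR}$ and $\overline{\cE}=\limsup_{k\to\infty}\cE^*$.
\begin{enumerate}
\item[(a)] Let $\gamma>0$, $p=1-e^{-\gamma}$ and $t=S\gamma e^{-\gamma}/2$. If
\begin{equation}\label{eq:cond}
p+p(1-p)\Delta(t)>\epsilon,
\end{equation}
then $\underline\cE\ge(\ln2)/\gamma$. In particular, $\underline\cE>\cE_1(\epsilon)$.
\item[(b)] If $S\le\max\{e,\ln(1/g_\epsilon)\}$, then
\[
\overline\cE\le\frac{\ln2}{g_\epsilon-S\alpha(g_\epsilon)}.
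\]
\item[(c)] As $\epsilon\to0$, uniformly over $0<S\le\ln(1/g_\epsilon)$,
\[
1+\bigl(\tfrac38-o(1)\bigr)S\epsilon\le\frac{\underline\cE}{\cE_1}\le\frac{\overline\cE}{\cE_1}\le1+\bigl(\tfrac12+o(1)\bigr)S\epsilon .
\]
\end{enumerate}
\end{theorem}

The value in (b) is what one gets by treating the users with gain below $g_\epsilon$ as Gaussian noise, as in \cite{BS,KP}. The new part is (a), which makes no assumption on the interference.

\begin{proof}
(a) Take any code with $E=\kappa/\gamma$, and let the receiver know the fading.

\emph{Step 1: a genie.} Independently for each $j$, call user $j$ hidden with probability $e^{|H_j|^2-\gamma}$ if $|H_j|^2\le\gamma$, and with probability zero otherwise. Let $\tilde H_j=H_j$ for hidden users and $\tilde H_j=0$ for the others. Apart from its atom at zero, $|\tilde H_j|^2$ has the constant density $e^{-\gamma}$ on $(0,\gamma]$.

When user $u$ is decoded, reveal which other users are hidden, and reveal the messages of the other users who are not. The remaining observation is $H_uX_u+N_u$, where
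\[
N_u=Z+\sum_{j\ne u}\tilde H_jX_j .
\]
Let $\Theta_u=H_u/|H_u|$ and
\[
\iota_u(g)=I\bigl(W_u;\sqrt g\,\Theta_uX_u+N_u\mid\Theta_u,(\tilde H_j)_{j\ne u}\bigr).
\]

\emph{Step 2: information lost at gain $\gamma$.} Let $X=\sum_j\tilde H_jX_j$, $V=X+Z$ and $W=(W_1,\dots,W_K)$. The $\tilde H_j$ are independent and centered, so $\E\|X\|^2\le KEe^{-\gamma}\gamma^2/2=nt$. By the independence of the messages,
\begin{align}
e^{-\gamma}\sum_u\int_0^\gamma\iota_u(g)\,dg&=\sum_uI(W_u;V|\tilde H)\nonumber\\
&\le I(W;V|\tilde H)\le n\ln(1+t).\label{eq:area}
\end{align}

For fixed phases, let $\Phi(g_1,\dots,g_K)$ be the mutual information between $W$ and $V$ when $|\tilde H_j|^2=g_j$ for all $j$. It is smooth in the amplitudes $\sqrt{g_j}$. In the decomposition $\Phi=I(W_u;V)+I(W;V|W_u)$, the second term does not depend on $g_u$. So the mean of $g_u\,\partial\Phi/\partial g_u$ over $\tilde H$ is $e^{-\gamma}\int_0^\gamma g\,\iota_u'(g)\,dg$.

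On the other hand, $\sum_ug_u\,\partial\Phi/\partial g_u$ is the derivative of $\Phi$ under a common scaling of all gains. By the I-MMSE relation \cite{GSV}, it equals the minimum mean squared error in estimating $X$ from $V$, given $\tilde H$. The estimator $tV/(1+t)$ has average squared error at most $nt/(1+t)$. Hence
\begin{equation}\label{eq:mmse}
e^{-\gamma}\sum_u\int_0^\gamma g\,\iota_u'(g)\,dg\le\frac{nt}{1+t}.
\end{equation}

The left sides of \eqref{eq:area} and \eqref{eq:mmse} add up to $\gamma e^{-\gamma}\sum_u\iota_u(\gamma)$. Since $K\kappa\gamma e^{-\gamma}=2nt$, we obtain
\begin{equation}\label{eq:loss}
\frac1K\sum_u\iota_u(\gamma)\le\kappa\,(1-\Delta(t)).
\end{equation}

\emph{Step 3: lost information raises the decoding threshold.} Fix $u$ and $\beta\in(0,1)$. Put $\xi=\beta\kappa/2$ and $r_0=\sqrt\gamma$. Given $\Theta_u$ and $(\tilde H_j)_{j\ne u}$, let $\phi$ be the density of $N_u$, and let $\psi$ be the density of $r_0\Theta_uX_u+N_u$. For $r\ge0$ define
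\[
J(r)=\ln\frac{\phi(N_u)}{\psi(r\Theta_uX_u+N_u)} .
\]
When $|H_u|=r$, this is the log-likelihood ratio in \eqref{eq:meta} for the single reference density $\psi$. It has three further properties.
\begin{enumerate}
\item[(i)] $J(r_0)$ is an information density. Thus $J(r_0)\le\kappa$, $\E J(r_0)=\iota_u(\gamma)$ and $\E e^{-J(r_0)}=1$.
\item[(ii)] $\E e^{-J(0)}=1$, so $\Pb[J(0)<-\xi]\le e^{-\xi}$.
\item[(iii)] The function $h(r)=J(r)-Er^2$ is concave. Indeed, $\psi$ is a mixture of translates of $\cn(0,I_n)$, so $\ln\psi(y)+\|y\|^2$ is convex, and $\|X_u\|^2\le E$.
\end{enumerate}

Let $\ell_u=\min\{1,\,1-J(r_0)/\kappa\}$. This variable lies in $[0,1]$ and is independent of $|H_u|$. By (i) we have $\E(-J(r_0))_+\le1$, so \eqref{eq:loss} gives
\begin{equation}\label{eq:ell}
\frac1K\sum_u\E\ell_u\ge\Delta(t)-\frac1\kappa .
\end{equation}

Also $h(r_0)=J(r_0)-\kappa\le-\kappa\ell_u\le0$. Suppose that $J(0)\ge-\xi$ and $r_0\le r\le2r_0$. By concavity,
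\[
h(r)\le h(r_0)+\Bigl(\frac r{r_0}-1\Bigr)\bigl(h(r_0)-h(0)\bigr)\le\xi-\kappa\ell_u .
\]
Therefore, if $J(0)\ge-\xi$ and $\gamma\le r^2\le\gamma(1+\ell_u-\beta)$, then $J(r)\le\kappa-\xi$. Apply \eqref{eq:meta} and (ii) conditionally on $|H_u|$ and the revealed information. This gives
\[
\Pb\bigl[\hat W_u=W_u,\ \gamma\le|H_u|^2\le\gamma(1+\ell_u-\beta)\bigr]\le2e^{-\xi}.
\]
If instead all other messages are revealed, Lemma~\ref{lem:su} with $L=P=1$ gives
\[
\Pb\bigl[\hat W_u=W_u,\ |H_u|^2\le(1-\beta)\gamma\bigr]\le\theta .
\]

These two ranges of $|H_u|^2$ cover $[0,\gamma(1+\ell_u)]$ except for a set of length at most $2\beta\gamma$. The density of $|H_u|^2$ is at most one, so
\[
\Pb[\hat W_u\ne W_u]\ge\E\bigl[1-e^{-\gamma(1+\ell_u)}\bigr]-2\beta\gamma-2e^{-\xi}-\theta .
\]
For $\ell\in[0,1]$, concavity gives $1-e^{-\gamma(1+\ell)}\ge p+p(1-p)\ell$. With \eqref{eq:ell} we conclude that
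\[
P_e\ge p+p(1-p)\Delta(t)-2\beta\gamma-o(1)
\]
as $k\to\infty$, uniformly over blocklengths and codes.

If \eqref{eq:cond} holds, then for small $\beta$ and large $k$ no code with $\cE\le(\ln2)/\gamma$ has $P_e\le\epsilon$. Finally, \eqref{eq:cond} holds at $\gamma=g_\epsilon$, where $p=\epsilon$. By continuity it holds at some smaller $\gamma$, so $\underline\cE>\cE_1$.

(b) We have $\alpha'(g)=ge^{-g}$. So $g-S\alpha(g)$ is strictly increasing on $[0,\infty)$ if $S\le e$, and on $[0,1/S]$ for every $S$. If $S>e$, the hypothesis gives $g_\epsilon\le e^{-S}<1/S$. In both cases $g_\epsilon-S\alpha(g_\epsilon)>0$.

Take $0<\gamma<g_\epsilon-S\alpha(g_\epsilon)$ and $E=\kappa/\gamma$. Substitute $\tau=g/\kappa$. Uniformly over $g\ge\gamma$ we have $\lambda/\kappa\to1$, so Lemma~\ref{lem:pot} gives the uniform limit
\[
\cF(g/\kappa)+\ln\kappa\ \to\ F(g):=S\,\frac{1-e^{-g}}g+\ln g+\frac\gamma g .
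\]
The function $F$ is continuous and tends to infinity with $g$. By Lemma~\ref{lem:ach}, it suffices to show that all its minimizers on $[\gamma,\infty)$ lie below $g_\epsilon$. Note that $g^2F'(g)=g-S\alpha(g)-\gamma$.

If $S\le e$, then $F'>0$ on $[g_\epsilon,\infty)$ and we are done.

If $S>e$, then $F'>0$ on $[g_\epsilon,1/S]$, and $F(\gamma)<S+\ln g_\epsilon+1\le1$. It remains to check that $F>1$ on $[1/S,\infty)$. On $[1/S,1]$ we have $F(g)\ge S(1-g/2)+\ln g$. This lower bound is concave, and its endpoint values $S-\frac12-\ln S$ and $S/2$ both exceed one. On $[1,\infty)$ we have $F(g)\ge S/(2g)+\ln g\ge1+\ln(S/2)>1$.

(c) In the stated range, $S\epsilon\to0$ uniformly. The upper bound follows from (b) and $\alpha(g)\le g^2/2$. For the lower bound, fix $0<c<3/8$ and take $\gamma=g_\epsilon/(1+cS\epsilon)$. Then
\[
\epsilon-p\le g_\epsilon-\gamma\le(c+o(1))S\epsilon^2,
\]
while $p(1-p)\Delta(t)=(\frac38+o(1))S\epsilon^2$. So \eqref{eq:cond} holds for all small $\epsilon$.
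\end{proof}

\section{Numerical evaluation}\label{sec:num}
The penalty $1/(1-\mu)$ of Theorem~\ref{thm:density} is $0.46$~dB at $\mu=0.1$ and $0.97$~dB at $\mu=0.2$.

The table evaluates Theorem~\ref{thm:se} at $\epsilon=0.1$. It lists a value of $\gamma$ that satisfies \eqref{eq:cond}, and the resulting bounds on the large-payload penalty over $\cE_1$, rounded outwards.

\begin{center}
\begin{tabular}{cccc}
\hline
$S$ (nats) & $\gamma$ & converse (dB) & achievable (dB)\\
\hline
$1$ & $0.1023$ & $0.12$ & $0.22$\\
$2$ & $0.0996$ & $0.24$ & $0.45$\\
$e$ & $0.0980$ & $0.31$ & $0.63$\\
\hline
\end{tabular}
\end{center}

These figures are limits as $k\to\infty$. The error terms in our converses are uniform in the blocklength, but they are not small at $k=100$, and we claim no improved converse at that payload. Lemma~\ref{lem:ach} does hold for every $k$. At $k=100$ and $\epsilon=10^{-3}$ it tolerates an effective noise $\tau^*$ more than $0.6$~dB larger than the threshold bound of \cite{K22} does.

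We expect the upper bound in Theorem~\ref{thm:se}(b) to be exact for small $\epsilon$, which would replace $3/8$ by $1/2$. We have not proved this.

\end{document}
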